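\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\textbf{On the sharp robustness of Volterra distances to deformations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Volterra $p$-distance between a tomographic projection of a function and the same projection of its deformation is known to be at most a multiple of the maximum displacement. We show that the maximum can be replaced by the $L^s$ mean of the displacement, for any $s\ge p$, and we compute the resulting Lipschitz constant exactly for every non-negative function. On the line, this gives a sharp comparison with Wasserstein distances in which only one of the two measures needs a density. For signed functions, we lower the known constant for every $1<p<\infty$, and we prove a bound in terms of the pointwise displacement whose constant is best possible. We also determine the optimal H\"older exponent of the sliced Volterra distances, for every degree of integrability of the function and of the displacement.
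\end{abstract}

\section{Introduction}

A metric used to cluster or align signals should change little when a signal is slightly deformed. In tomography one sees only projections of the deformed object, so the metric between projections should have this property too. For Wasserstein distances, bounds of this kind are proved in \cite{rao}, and a sharp bound for sliced Wasserstein distances is proved in \cite{mickelin}.

Leeb \cite{leeb1} established such bounds for the \emph{Volterra distances}, also called Cram\'er distances. The Volterra $p$-distance $\|f-g\|_{V^p}$ is the $L^p$ distance between the indefinite integrals of $f$ and $g$, so it is defined for functions of either sign. Let $F$ be supported on a bounded open set $A\subset\R^d$. Let $\Psi:A\to B$ be a diffeomorphism that moves no point by more than $\epsilon$, and let $\ell$ be the diameter of $A\cup B$. Write $\Psi_\sharp F$ for the push-forward of $F$, $\calP_u$ for the tomographic projection onto a unit vector $u$, and $p'$ for the exponent conjugate to $p$. The main result of \cite{leeb1}, Theorem 4.1, is
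\begin{align}
\label{eq:old}
\|\calP_uF-\calP_u\Psi_\sharp F\|_{V^p}
\le\min\left\{(2\ell^{d-1})^{1/p'}\,\|F\|_{L^p}\,\epsilon,\ \ \|F\|_{L^1}\,\epsilon^{1/p}\right\},
\end{align}
where, by symmetry, $\|F\|_{L^p}$ may be replaced by $\|\Psi_\sharp F\|_{L^p}$. The strongest later version that we know of is Theorem 3.1 of \cite{leeb2}. For a single direction, it replaces the first term by
\begin{align}
\label{eq:old2}
2^{1/p'}\,\big\|\calP_u|F|\big\|_{L^p}\,\epsilon,
\end{align}
and it allows $\epsilon$ to be measured along $u$. Better constants are known for special deformations, such as rotations and increasing maps of the line \cite{leeb1,leeb2}. Analogous bounds for scale-space metrics appear in \cite{leeb3}.

In \eqref{eq:old} and \eqref{eq:old2}, a deformation is charged for its largest displacement, however little mass moves that far. Our main result uses instead the \emph{mean displacement} $\epsilon_s(\Psi)=(\int|\Psi(x)-x|^s|F(x)|\,dx)^{1/s}$, and it is an identity. For every integrable $F\ge0$, every $1<p<\infty$ and every $p\le s\le\infty$,
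\begin{align}
\label{eq:intro}
\sup_\Psi\frac{\|\calP_uF-\calP_u\Psi_\sharp F\|_{V^p}}{\epsilon_s(\Psi)}
=\|\calP_uF\|_{L^q}^{1-1/s},
\qquad\text{where}\quad 1-\frac1p=\Big(1-\frac1q\Big)\Big(1-\frac1s\Big).
\end{align}
For signed $F$, the same formula with $|F|$ on the right is correct to within a factor $2^{1/p'}$. The bound \eqref{eq:old2} is the upper half of this statement at the endpoint $s=\infty$.

On the line, the upper bound in \eqref{eq:intro} says that a probability density $f$ and an arbitrary probability measure $\nu$ satisfy
\begin{align}
\label{eq:introW}
\|f-\nu\|_{V^p}\le\|f\|_{L^q}^{1-1/s}\,\W_s(f,\nu),
\end{align}
where $\W_s$ is the Wasserstein distance. Inequalities of this type, in any dimension but with bounds on \emph{both} densities, are due to Loeper \cite{loeper} for $p=s=2$, and appear in Brasco and Santambrogio \cite{brasco} for other exponents. The closest one-sided result is due to Peyre \cite[Theorem 8]{peyre}, who proved \eqref{eq:introW} for $p=s=2$ with an extra factor $2$. We remove that factor, and show that what remains is optimal for each individual $f$. For one-sided bounds on the Kolmogorov distance, which is the case $p=\infty$, see \cite{pages}.

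We prove three further results. First, the factor $2^{1/p'}$ in \eqref{eq:old} and \eqref{eq:old2} can be lowered for signed functions, for every $1<p<\infty$. Second, the displacement can be moved inside the norm in \eqref{eq:old2}, and we find the best constant in the resulting inequality. Third, we find the optimal exponent of $\epsilon_s(\Psi)$ for the sliced distances when $F\in L^r$, for all $r$ and $s$. For signed functions we do not determine the best constant in \eqref{eq:old2} itself.

The proofs in \cite{loeper,brasco,peyre} follow the densities along a transport path. Those densities can blow up when the target is singular, which is the source of Peyre's factor $2$. We instead evolve the test function by the Hopf--Lax semigroup, a standard tool for transport inequalities \cite{bgl,ast}. In one variable, the derivative of the evolved function solves a scalar conservation law, so its Lebesgue norms do not increase. This decay is classical \cite{kruzhkov}; we include a short proof by order preservation, in the spirit of Crandall and Tartar \cite{ct}. The new step is to use it to obtain the exact constant in \eqref{eq:intro}.

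The paper has four more sections:
\begin{enumerate}
\item Section \ref{section:prelim} fixes notation and states the two results from harmonic analysis that we use.
\item Section \ref{section:results} states our results. Theorem \ref{thm:main} is the main theorem. Theorems \ref{thm:max} and \ref{thm:pointwise} treat the maximum and pointwise displacements, and Theorem \ref{thm:sliced} treats sliced distances.
\item Section \ref{section:proofs} gives the proofs, starting from the univariate Theorem \ref{thm:general}.
\item Section \ref{section:conclusion} describes what remains open.
\end{enumerate}

\section{Preliminaries}
\label{section:prelim}

Throughout, $1<p<\infty$, and $F:\R^d\to\R$ is an integrable Borel function that is not almost everywhere zero. Its positive and negative parts are $F_+$ and $F_-$. For $1\le m\le\infty$ we define $m'$ by $1/m+1/m'=1$. Upper bounds are asserted when the factors on their right sides are finite.

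\subsection{Deformations and their displacements}

A \emph{deformation} is any Borel map $\Psi:\R^d\to\R^d$, and $\Psi_\sharp F$ is the image of the signed measure $F\,dx$ under $\Psi$. This includes the diffeomorphisms of \cite{leeb1}, extended by the identity outside $A$. For $u\in\Sph^{d-1}$, put
\begin{align*}
\delta(x)=|\Psi(x)-x|,\qquad \delta_u(x)=|\la\Psi(x)-x,u\ra|.
\end{align*}
For $1\le s\le\infty$, the mean displacements are
\begin{align*}
\epsilon_s(\Psi)=\|\delta\|_{L^s(|F|dx)},\qquad
\epsilon_{s,u}(\Psi)=\|\delta_u\|_{L^s(|F|dx)}\le\epsilon_s(\Psi).
\end{align*}

\subsection{Projections and Volterra distances}

The projection $\calP_u\mu$ of a finite signed measure $\mu$ on $\R^d$ is its image under $x\mapsto\la x,u\ra$. We identify densities with measures, so $(\calP_uF)(t)$ is the integral of $F$ over the hyperplane $\la x,u\ra=t$. For a finite signed measure $\mu$ on $\R$ of total mass zero, let $(\V\mu)(t)=\mu((-\infty,t])$ and $\|\mu\|_{V^p}=\|\V\mu\|_{L^p(\R)}$. We abbreviate
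\begin{align*}
\Delta_{p,u}(F,\Psi)=\|\calP_uF-\calP_u\Psi_\sharp F\|_{V^p}.
\end{align*}
Given a probability measure $\eta$ on $\Sph^{d-1}$, the sliced Volterra distance is
\begin{align*}
\SV_{p,\eta}(F,\Psi_\sharp F)=\left(\int\Delta_{p,u}(F,\Psi)^p\,d\eta(u)\right)^{1/p}.
\end{align*}

\subsection{The variational formula}

Let $\pi$ be a finite signed measure on $\R^2$ with marginals $\mu$ and $\nu$. Then $H=\V(\mu-\nu)$ is the bounded function
\begin{align}
\label{eq:H}
H(t)=\int\big(\one_{x\le t}-\one_{y\le t}\big)\,d\pi(x,y).
\end{align}
A \emph{test function} is a bounded Borel function $g$ on $\R$ with compact support, and $G$ will denote a primitive of $g$. By Fubini's theorem, $\int gH=\int(G(y)-G(x))\,d\pi$. Hence, with the supremum taken over test functions,
\begin{align}
\label{eq:dual}
\|\mu-\nu\|_{V^p}=\sup_{\|g\|_{L^{p'}}\le1}\int\big(G(y)-G(x)\big)\,d\pi(x,y).
\end{align}
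This well-known formula is also the starting point of \cite{leeb1}. To apply it to $\Delta_{p,u}(F,\Psi)$, we take $\pi$ to be the image of $F\,dx$ under
\begin{align}
\label{eq:pair}
x\mapsto\big(\la x,u\ra,\la\Psi(x),u\ra\big).
\end{align}

\subsection{The maximal function and the Radon transform}

Let $Mg(x)$ be the supremum of the averages of $|g|$ over the intervals containing $x$. Grafakos and Montgomery-Smith \cite{gms} proved that the norm of $M$ on $L^m(\R)$, $1<m<\infty$, is the unique positive root of $(m-1)\gamma^m-m\gamma^{m-1}-1=0$. For $m=p'$ we call this root $\gamma_p$. Then $\gamma_p>1$, and
\begin{align}
\label{eq:gms}
\|Mg\|_{L^{p'}}\le\gamma_p\|g\|_{L^{p'}},\qquad
\gamma_p^{p'}+1=p\,\big(\gamma_p^{p'-1}+1\big).
\end{align}
For example, $\gamma_2=1+\sqrt2$.

Let $\sigma_k$ be the uniform probability measure on $\Sph^{k-1}$. Oberlin and Stein \cite{os} proved that functions $h$ on $\R^k$ satisfy
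\begin{align}
\label{eq:os}
\int\|\calP_uh\|_{L^{k+1}}^{k+1}\,d\sigma_k(u)\le C_k\|h\|_{L^{(k+1)/k}}^{k+1}.
\end{align}
(For $k=1$ this is trivial.) When $k\le d$, we also regard $\sigma_k$ as a measure on $\Sph^{k-1}\times\{0\}\subset\Sph^{d-1}$.

\section{Sharp robustness properties of Volterra distances}
\label{section:results}

We define the Lipschitz constant of the Volterra distance at $F$ by
\begin{align*}
L_{p,s,u}(F)=\sup\left\{\frac{\Delta_{p,u}(F,\Psi)}{\epsilon_s(\Psi)}\ :\ 0<\epsilon_s(\Psi)<\infty\right\}.
\end{align*}

\begin{thm}
\label{thm:main}
Let $p\le s\le\infty$, and define $q\in[p,\infty]$ by $q's'=p'$. For every $u\in\Sph^{d-1}$ and every deformation $\Psi$,
\begin{align}
\label{eq:upper}
\Delta_{p,u}(F,\Psi)\le\big(\|\calP_uF_+\|_{L^q}+\|\calP_uF_-\|_{L^q}\big)^{1/s'}\,\epsilon_{s,u}(\Psi).
\end{align}
Moreover, with infinite values allowed,
\begin{align}
\label{eq:twosided}
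\big\|\calP_u|F|\big\|_{L^q}^{1/s'}\le L_{p,s,u}(F)\le2^{1/p'}\big\|\calP_u|F|\big\|_{L^q}^{1/s'},
\end{align}
and if $F\ge0$ then
\begin{align}
\label{eq:exact}
L_{p,s,u}(F)=\|\calP_uF\|_{L^q}^{1/s'}.
\end{align}
The lower bound remains true if the supremum is restricted to smooth diffeomorphisms that equal the identity outside a compact set.
\end{thm}

\begin{rmk}
A Lipschitz bound in terms of $\epsilon_s$ therefore holds if and only if $\calP_u|F|\in L^q$. As $s$ decreases from $\infty$ to $p$, the exponent $q$ increases from $p$ to $\infty$. For finite $s$, the theorem applies to deformations with unbounded displacement, about which \eqref{eq:old} and \eqref{eq:old2} say nothing.
\end{rmk}

\begin{rmk}
Suppose that $d=1$ and $\Psi$ is non-decreasing. For fixed $t$, the function $\one_{x\le t}-\one_{\Psi(x)\le t}$ is a difference of indicators of nested sets, so it has one sign. By \eqref{eq:H}, $\Delta_{p,u}(F,\Psi)\le\Delta_{p,u}(|F|,\Psi)\le\|F\|_{L^q}^{1/s'}\epsilon_s(\Psi)$. The case $s=\infty$ is the linear bound in Theorem 4.3 of \cite{leeb1}.
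\end{rmk}

\begin{cor}
\label{cor:wass}
Let $p,q,s$ be as in Theorem \ref{thm:main}, and let $f\in L^q(\R)$ be a probability density. Then \eqref{eq:introW} holds for every probability measure $\nu$ on $\R$. For no $f$ can the factor $\|f\|_{L^q}^{1-1/s}$ be decreased.
\end{cor}

\subsection{Maximum displacement}

More can be said in the setting of \cite{leeb1,leeb2}, where $s=\infty$. Define $\kappa_p>0$ by
\begin{align*}
\kappa_p^p=
\begin{cases}
(7/4)^{p-1},&\text{if }1<p\le2,\\[4pt]
\displaystyle\int_{-1/2}^{1/2}(2-|t|)^{p-1}dt=\frac2p\big(2^p-(3/2)^p\big),&\text{if }2<p<\infty.
\end{cases}
\end{align*}
In both cases $\kappa_p<2^{1/p'}$.

\begin{thm}
\label{thm:max}
Let $\epsilon>0$, and suppose $\epsilon_{\infty,u}(\Psi)\le\epsilon$.
\begin{enumerate}
\item[(i)] If $F\ge0$, then $\Delta_{p,u}(F,\Psi)\le\|\one_{[0,\epsilon]}*\calP_uF\|_{L^p}$, with equality for the translation $\Psi(x)=x+\epsilon u$.
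\item[(ii)] For every $F$, we have $\Delta_{p,u}(F,\Psi)\le\kappa_p\,\|\calP_u|F|\|_{L^p}\,\epsilon$.
\item[(iii)] The smallest constant $\kappa_p^*$ that can replace $\kappa_p$ in (ii), for all $F$, $\Psi$ and $\epsilon$, satisfies $(\kappa_p^*)^p\ge2^p/(p+1)>1$. Furthermore, $(\kappa_p^*/\kappa_p)^p\to1$ as $p\to\infty$.
\end{enumerate}
\end{thm}

Thus a translation is the worst deformation of a non-negative function, at every size $\epsilon$. To compare with \eqref{eq:old}, we set
\begin{align}
\label{eq:c}
c=1\ \text{ if }F\ge0;\qquad c=\kappa_p\ \text{ if $F$ is signed and }s=\infty;\qquad c=2^{1/p'}\ \text{ otherwise}.
\end{align}

\begin{cor}
\label{cor:diam}
Let $p,q,s$ be as in Theorem \ref{thm:main}. Suppose $F$ vanishes outside a set of diameter at most $\ell$, and let $\Lambda\le\ell^{d-1}$ be the volume of a ball of diameter $\ell$ in $\R^{d-1}$ (with $\Lambda=1$ if $d=1$). Then
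\begin{align*}
\Delta_{p,u}(F,\Psi)\le c\,\Lambda^{1/p'}\,\|F\|_{L^q}^{1/s'}\,\epsilon_s(\Psi).
\end{align*}
For non-negative functions, the constant $\Lambda^{1/p'}$ is optimal.
\end{cor}

\subsection{Pointwise displacement}

The next bound weights each displacement by the value of the function at the point being moved.

\begin{thm}
\label{thm:pointwise}
Let $1\le q\le p$. For every $F$, $u$ and $\Psi$,
\begin{align}
\label{eq:pointwise}
\Delta_{p,u}(F,\Psi)\le\gamma_p^{p'/q'}\,\Big\|\calP_u\big(|F|\,\delta_u^{1/p+1/q'}\big)\Big\|_{L^q}.
\end{align}
When $q=p$, this reads $\Delta_{p,u}(F,\Psi)\le\gamma_p\|\calP_u(|F|\delta_u)\|_{L^p}$, and the constant $\gamma_p$ is optimal, even among invertible linear maps $\Psi$.
\end{thm}

\begin{rmk}
When $q=1$, the right side of \eqref{eq:pointwise} is $\int|F|\delta_u^{1/p}$, which is at most the second term in \eqref{eq:old}. Corollary \ref{cor:diam} with $s=\infty$ strictly improves the first term. For a diffeomorphism, the corollary can also be applied to $\Psi_\sharp F$ and $\Psi^{-1}$.
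\end{rmk}

\subsection{Sliced Volterra distances}

The exponents of Theorem \ref{thm:main} satisfy $1/p=1/(qs')+1/s$. So H\"older's inequality, with Theorems \ref{thm:main} and \ref{thm:max}, gives for every $\eta$
\begin{align*}
\SV_{p,\eta}(F,\Psi_\sharp F)\le c\,\Big\|\,\big\|\calP_u|F|\big\|_{L^q}\Big\|_{L^q(\eta)}^{1/s'}\,\big\|\epsilon_{s,u}(\Psi)\big\|_{L^s(\eta)},
\end{align*}
with $c$ as in \eqref{eq:c}. For the measures $\sigma_k$, we can say exactly how much is gained by averaging over directions. The case $k=1$ is a single projection, and $k=d$ is the usual sliced distance. The case $k=2$, $d=3$ compares two-dimensional projection images of a volume.

\begin{thm}
\label{thm:sliced}
Let $1\le k\le d$ and $1\le r,s\le\infty$, and set
\begin{align}
\label{eq:alpha}
\alpha=\min\left\{1,\ \ \frac{1/p+k/r'}{1+k/(sr')},\ \ \frac{k/p+1/r'}{1+1/(sr')}\right\}.
\end{align}
There is a constant $C=C(d,p)$ such that, for every $F\in L^r$ supported in the unit ball and every $\Psi$,
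\begin{align}
\label{eq:sliced}
\SV_{p,\sigma_k}(F,\Psi_\sharp F)\le C\,\|F\|_{L^r}^{1-\alpha/s}\,\epsilon_s(\Psi)^\alpha.
\end{align}
The exponent is optimal. If $\beta>\alpha$, then $\SV_{p,\sigma_k}(F,\Psi_\sharp F)/\epsilon_s(\Psi)^\beta$ is unbounded as $\Psi$ ranges over translations and $F$ over non-negative functions on the unit ball with $\|F\|_{L^r}=1$.
\end{thm}

\begin{rmk}
When $s=\infty$, we have $\alpha=1$ exactly when $r\ge\max\{p/k,\ kp/(kp-p+1)\}$. For $k\ge2$ this threshold is below the value $r=p$ assumed in Theorem 4.4 of \cite{leeb1}. The upper bound in this special case could also be obtained by combining \cite{leeb2} with \cite{os}. As an example with finite $s$, take $p=k=d=2$ and $F$ bounded. Then a Lipschitz bound holds, uniformly over $\|F\|_{L^\infty}\le1$, exactly when $s\ge4/3$.
\end{rmk}

\section{Proofs from Section \ref{section:results}}
\label{section:proofs}

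The upper bounds in Theorem \ref{thm:main} and Corollary \ref{cor:wass} come from the following statement about measures on the line.

\begin{thm}
\label{thm:general}
Let $p\le s\le\infty$ and $q's'=p'$. Let $\pi$ be a finite non-negative measure on $\R^2$ whose first marginal has a density $f\in L^q$, and let $\nu$ be its second marginal. Put $E=\|y-x\|_{L^s(\pi)}$. Then
\begin{align}
\label{eq:general}
\|f-\nu\|_{V^p}\le\|f\|_{L^q}^{1/s'}E.
\end{align}
If $s=\infty$, then more precisely $\|f-\nu\|_{V^p}\le\|\one_{[0,E]}*f\|_{L^p}$.
\end{thm}

Several examples below are given in a dimension lower than $d$. To lift them to $\R^d$, multiply by a fixed bounded probability density in the remaining variables, supported in the ball of radius $1/2$, and let the deformation fix those variables.

\subsection{Proof of Theorem \ref{thm:general}}

We may assume $0<E<\infty$. First let $s=\infty$. Let $f_1$ and $f_2$ be the densities of the first marginals of the restrictions of $\pi$ to $\{y\ge x\}$ and $\{y<x\}$, so that $f=f_1+f_2$. By \eqref{eq:H}, $H=H_1-H_2$, where
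\begin{align}
\label{eq:split}
0\le H_1(t)=\pi\{x\le t<y\}\le\int_{t-E}^tf_1,\qquad
0\le H_2(t)=\pi\{y\le t<x\}\le\int_t^{t+E}f_2.
\end{align}
For $a,b\ge0$ we have $|a-b|^p\le a^p+b^p\le(a+b)^p$. Together with the translation invariance of the norm, this gives
\begin{align*}
\|H\|_{L^p}^p\le\|\one_{[0,E]}*f_1\|_{L^p}^p+\|\one_{[0,E]}*f_2\|_{L^p}^p
\le\|\one_{[0,E]}*f\|_{L^p}^p\le E^p\|f\|_{L^p}^p.
\end{align*}
This settles the case $s=\infty$.

Now let $s<\infty$. For $t>0$, put $c_t(z)=|z|^s/(st^{s-1})$. For a Lipschitz function $G$ on $\R$, the Hopf--Lax semigroup is
\begin{align}
\label{eq:HL}
Q_tG(x)=\max_y\{G(y)-c_t(y-x)\}=\max_z\{G(x+z)-c_t(z)\}.
\end{align}
The maximum exists because $s>1$. The last expression shows that $Q_tG$ is Lipschitz, and that $G'\le\lambda$ a.e.\ implies $(Q_tG)'\le\lambda$ a.e.

\begin{lem}
\label{lem:order}
If $G$ and $\widetilde G$ are Lipschitz and $G-\widetilde G$ is non-decreasing, then $Q_tG-Q_t\widetilde G$ is non-decreasing.
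\end{lem}

\begin{proof}
Let $x_1<x_2$. Choose maximizers $y_1$ for $Q_tG(x_1)$ and $y_2$ for $Q_t\widetilde G(x_2)$, and put
\begin{align*}
S=Q_tG(x_1)+Q_t\widetilde G(x_2)=G(y_1)+\widetilde G(y_2)-c_t(y_1-x_1)-c_t(y_2-x_2).
\end{align*}
We must show that $S\le Q_tG(x_2)+Q_t\widetilde G(x_1)$.

If $y_1\le y_2$, then $G(y_1)+\widetilde G(y_2)\le G(y_2)+\widetilde G(y_1)$, and so
\begin{align*}
S\le\big[G(y_2)-c_t(y_2-x_2)\big]+\big[\widetilde G(y_1)-c_t(y_1-x_1)\big].
\end{align*}
If $y_1>y_2$, then $y_1-x_2$ and $y_2-x_1$ lie between $y_2-x_2$ and $y_1-x_1$, and the two pairs have the same sum. Since $c_t$ is convex,
\begin{align*}
S\le\big[G(y_1)-c_t(y_1-x_2)\big]+\big[\widetilde G(y_2)-c_t(y_2-x_1)\big].
\end{align*}
In both cases, the first bracket is at most $Q_tG(x_2)$ and the second is at most $Q_t\widetilde G(x_1)$.
\end{proof}

\begin{lem}
\label{lem:decay}
If $G$ is a primitive of a test function $g$, then $\|(Q_tG)'\|_{L^m}\le\|g\|_{L^m}$ for all $t>0$ and $1<m<\infty$.
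\end{lem}

\begin{proof}
Fix $\lambda>0$, and put
\begin{align*}
\widetilde G(x)=G(x)-\int_{-\infty}^x(g-\lambda)_+,\qquad I=\int_\R(g-\lambda)_+,\qquad D=Q_tG-Q_t\widetilde G.
\end{align*}
The function $G-\widetilde G$ is non-decreasing and takes values in $[0,I]$. By Lemma \ref{lem:order} and \eqref{eq:HL}, the Lipschitz function $D$ has the same two properties. Also $\widetilde G'\le\lambda$, so $(Q_t\widetilde G)'\le\lambda$. It follows that $((Q_tG)'-\lambda)_+\le D'$ a.e., and therefore
\begin{align*}
\int\big((Q_tG)'-\lambda\big)_+\le\int D'\le\int(g-\lambda)_+.
\end{align*}
Since $c_t$ is even, $Q_t$ commutes with the reflection $x\mapsto-x$. Applying the last inequality to $G(-x)$ as well, and adding, gives
\begin{align*}
\int\big(|(Q_tG)'|-\lambda\big)_+\le\int\big(|g|-\lambda\big)_+.
\end{align*}
The lemma now follows from the identity
\begin{align}
\label{eq:layer}
a^m=m(m-1)\int_0^\infty(a-\lambda)_+\,\lambda^{m-2}\,d\lambda,
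\end{align}
which holds for $a\ge0$ and $m>1$.
\end{proof}

\begin{lem}
\label{lem:increment}
If $G$ is a primitive of a test function $g$, then $\|Q_1G-G\|_{L^{q'}}\le\|g\|_{L^{p'}}^{s'}/s'$.
\end{lem}

\begin{proof}
For $t\ge0$, let $U(t,x)=\max_v\{G(x+tv)-t|v|^s/s\}$. Then $U(0,\cdot)=G$, and $U(t,\cdot)=Q_tG$ for $t>0$. Comparison with $v=0$ shows that the maximum may be restricted to $|v|^{s-1}\le s\|g\|_{L^\infty}$. So $U$ is a supremum of uniformly Lipschitz functions of $(t,x)$. It is therefore Lipschitz, and differentiable almost everywhere.

Let $(t,x)$ be a point of differentiability with $t>0$. Let $y$ be a maximizer in \eqref{eq:HL}, and put $v=(y-x)/t$. The $C^1$ function $(\tau,\xi)\mapsto G(y)-c_\tau(y-\xi)$ lies below $U$ and equals it at $(t,x)$. Their gradients agree at that point, so $|\partial_xU|=|v|^{s-1}$ and
\begin{align*}
\partial_tU=\frac{|v|^s}{s'}=\frac{|\partial_xU|^{s'}}{s'}.
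\end{align*}
Hence $Q_1G(x)-G(x)=\frac1{s'}\int_0^1|(Q_tG)'(x)|^{s'}dt$ for almost every $x$. Minkowski's integral inequality, the relation $q's'=p'$ and Lemma \ref{lem:decay} give
\begin{equation*}
\|Q_1G-G\|_{L^{q'}}\le\frac1{s'}\int_0^1\|(Q_tG)'\|_{L^{p'}}^{s'}\,dt\le\frac1{s'}\|g\|_{L^{p'}}^{s'}.\qedhere
\end{equation*}
\end{proof}

By \eqref{eq:HL}, $G(y)\le Q_1G(x)+|y-x|^s/s$ for all $x$ and $y$. Integrating against $\pi$ and using Lemma \ref{lem:increment},
\begin{align*}
\int\big(G(y)-G(x)\big)\,d\pi\le\frac{E^s}s+\int f\,(Q_1G-G)
\le\frac{E^s}s+\frac{\|f\|_{L^q}\|g\|_{L^{p'}}^{s'}}{s'}.
\end{align*}
Take the supremum over $\|g\|_{L^{p'}}\le\lambda$, where $\lambda=(E^s/\|f\|_{L^q})^{1/s'}$. By \eqref{eq:dual} we obtain $\lambda\|f-\nu\|_{V^p}\le E^s$, which is \eqref{eq:general}.

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:wass}}

Let $f_\pm=\calP_uF_\pm$, and let $\pi_\pm$ be the images of $F_\pm\,dx$ under \eqref{eq:pair}. Put $E_\pm=\|y-x\|_{L^s(\pi_\pm)}$. Theorem \ref{thm:general} and the triangle inequality give
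\begin{align*}
\Delta_{p,u}(F,\Psi)\le\|f_+\|_{L^q}^{1/s'}E_++\|f_-\|_{L^q}^{1/s'}E_-.
\end{align*}
The vector $(E_+,E_-)$ has $\ell^s$ norm $\epsilon_{s,u}(\Psi)$, so \eqref{eq:upper} follows from H\"older's inequality. Since $f_\pm\ge0$,
\begin{align*}
\|f_+\|_{L^q}+\|f_-\|_{L^q}\le2^{1/q'}\|f_++f_-\|_{L^q}.
\end{align*}
This proves the upper bounds in \eqref{eq:twosided} and \eqref{eq:exact}.

For the lower bound, let $L$ be the supremum restricted to the diffeomorphisms in the statement, and assume $L<\infty$. Take $\phi\in C_c^\infty(\R^d)$ and $g\in C_c(\R)$. For small $\tau>0$, the map $\Psi_\tau(x)=x+\tau\phi(x)u$ is such a diffeomorphism, and $\epsilon_s(\Psi_\tau)=\tau\|\phi\|_{L^s(|F|dx)}$. By \eqref{eq:dual},
\begin{align*}
\int F(x)\,\frac{G(\la x,u\ra+\tau\phi(x))-G(\la x,u\ra)}\tau\,dx\le L\,\|\phi\|_{L^s(|F|dx)}\,\|g\|_{L^{p'}}.
\end{align*}
As $\tau\to0$, the left side tends to $\int F(x)\phi(x)g(\la x,u\ra)\,dx$ by dominated convergence.

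We now take the supremum over $\phi$. If $s<\infty$, we use the density of $C_c^\infty$ in $L^s(|F|dx)$. If $s=\infty$, we take functions $|\phi|\le1$ converging a.e.\ to the sign of $F(x)g(\la x,u\ra)$. In both cases,
\begin{align*}
\int_\R(\calP_u|F|)\,|g|^{s'}=\int_{\R^d}|F(x)|\,|g(\la x,u\ra)|^{s'}dx
\le L^{s'}\|g\|_{L^{p'}}^{s'}=L^{s'}\big\||g|^{s'}\big\|_{L^{q'}}.
\end{align*}
Thus $\int(\calP_u|F|)\,h\le L^{s'}\|h\|_{L^{q'}}$ for every non-negative $h\in C_c(\R)$. Since $q'<\infty$, density and Fatou's lemma extend this to every non-negative $h\in L^{q'}$. Hence $\|\calP_u|F|\|_{L^q}\le L^{s'}$, which finishes the proof of Theorem \ref{thm:main}.

To prove \eqref{eq:introW}, take the infimum in \eqref{eq:general} over all couplings $\pi$ of $f$ and $\nu$. The optimality in Corollary \ref{cor:wass} follows from \eqref{eq:exact}, because $\W_s(f,\Psi_\sharp f)\le\epsilon_s(\Psi)$.

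\subsection{Proofs of Theorem \ref{thm:max} and Corollary \ref{cor:diam}}

The inequality in (i) follows from the last assertion of Theorem \ref{thm:general}. For the translation, \eqref{eq:H} gives $H=\one_{[0,\epsilon]}*\calP_uF$, so equality holds.

For (ii), we may rescale so that $\epsilon=1$. Let $f=\calP_u|F|$. The projection of the part of $|F|$ on which $\la\Psi(x)-x,u\ra\ge0$ has the form $\theta f$, where $\theta:\R\to[0,1]$ is measurable. As in \eqref{eq:split},
\begin{align*}
|H(t)|\le\int K(t,x)f(x)\,dx,\qquad
K(t,x)=\theta(x)\one_{[x,x+1]}(t)+(1-\theta(x))\one_{[x-1,x]}(t).
\end{align*}
We use a form of Schur's test. Let
\begin{align*}
N(t)=\int K(t,x)\,dx=\int_{t-1}^t\theta+\int_t^{t+1}(1-\theta).
\end{align*}
By H\"older's inequality, $|H(t)|^p\le N(t)^{p-1}\int K(t,x)f(x)^p\,dx$. For each $x$, the function $K(\cdot,x)$ is a convex combination of indicators of unit intervals. Therefore
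\begin{align}
\label{eq:schur}
\|H\|_{L^p}^p\le\|f\|_{L^p}^p\,\sup_J\int_JN^{p-1},
\end{align}
where $J$ ranges over closed intervals of length $1$.

The estimate $N\le2$ would give back \eqref{eq:old2}. However, $N$ cannot be close to $2$ on all of $J$. If $t<t'\le t+1$, then $2-N(t)\ge\int_t^{t'}\theta$ and $2-N(t')\ge\int_t^{t'}(1-\theta)$. Adding these,
\begin{align}
\label{eq:twopoint}
N(t)+N(t')\le4-(t'-t).
\end{align}
Let $S\subset J$ have measure $m>0$. For $0<y<m$, put $\tau(y)=\inf\{t:|S\cap(-\infty,t]|\ge y\}$. The map $\tau$ carries Lebesgue measure on $(0,m)$ to Lebesgue measure on $S$, and $m/2\le\tau(y+m/2)-\tau(y)\le1$ for $0<y<m/2$. So \eqref{eq:twopoint} gives
\begin{align}
\label{eq:major}
\int_SN=\int_0^{m/2}\big[N(\tau(y))+N(\tau(y+m/2))\big]\,dy
\le\frac m2\Big(4-\frac m2\Big)=\int_{-m/2}^{m/2}(2-|t|)\,dt.
\end{align}

Taking $S=J$ gives $\int_JN\le7/4$. If $p\le2$, Jensen's inequality then yields $\int_JN^{p-1}\le\kappa_p^p$. If $p>2$, we take $S=\{t\in J:N(t)>\lambda\}$ in \eqref{eq:major} to get
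\begin{align*}
\int_J(N-\lambda)_+\le\int_{-1/2}^{1/2}(2-|t|-\lambda)_+\,dt\qquad\text{for all }\lambda>0.
\end{align*}
Identity \eqref{eq:layer}, with exponent $p-1$, again yields $\int_JN^{p-1}\le\kappa_p^p$. With \eqref{eq:schur}, this proves (ii).

For (iii), let $d=1$ and $0<a\le1$, and take
\begin{align*}
F(x)=-\sign(x)\,\one_{[-1-a,1+a]}(x),\qquad\Psi(x)=x-\sign(x).
\end{align*}
Then $\epsilon=1$ and $\|F\|_{L^p}^p=2(1+a)$. By \eqref{eq:H},
\begin{align*}
H(t)=\big|[t-1,t]\cap[-1-a,0]\big|+\big|[t,t+1]\cap[0,1+a]\big|.
\end{align*}
For $a=1$ this is $(2-|t|)_+$, which gives $(\kappa_p^*)^p\ge2^p/(p+1)$. For general $a$ we have $H(t)=2-|t|$ on $[-a,a]$, so
\begin{align*}
(\kappa_p^*)^p\ge\frac{2^{p+1}-(2-a)^{p+1}}{(p+1)(1+a)}.
\end{align*}
With $a=p^{-1/2}$, the right side is asymptotic to $2^{p+1}/p$ as $p\to\infty$. So is $\kappa_p^p$, and (iii) follows.

We turn to Corollary \ref{cor:diam}. By the isodiametric inequality, each hyperplane section of a set of diameter at most $\ell$ has measure at most $\Lambda$. H\"older's inequality on each section gives $\|\calP_u|F|\|_{L^q}\le\Lambda^{1/q'}\|F\|_{L^q}$. The bound now follows from Theorem \ref{thm:main} and part (ii). If $F$ is the indicator of a cylinder with axis $u$ and cross-section of measure $\Lambda_0$, then $\|\calP_uF\|_{L^q}=\Lambda_0^{1/q'}\|F\|_{L^q}$. Thin cylinders of diameter at most $\ell$ have $\Lambda_0$ arbitrarily close to $\Lambda$, so \eqref{eq:exact} shows that the constant is optimal.

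\subsection{Proof of Theorem \ref{thm:pointwise}}

We use the familiar bound on difference quotients by the maximal function of the derivative (see, e.g., \cite{hajlasz}). Let $g$ be a test function with $\|g\|_{L^{p'}}\le1$. For all real $a$ and $b$,
\begin{align*}
|G(b)-G(a)|\le|b-a|\,Mg(a)\qquad\text{and}\qquad|G(b)-G(a)|\le|b-a|^{1/p}.
\end{align*}
Take the geometric mean of these bounds, with weight $\theta=p'/q'\in[0,1]$ on the first. This gives $|G(b)-G(a)|\le|b-a|^{1/p+1/q'}Mg(a)^\theta$. Put $h=\calP_u(|F|\delta_u^{1/p+1/q'})$. The integral in \eqref{eq:dual} is then at most
\begin{align*}
\int h\,(Mg)^\theta\le\|h\|_{L^q}\,\|Mg\|_{L^{p'}}^\theta\le\gamma_p^\theta\,\|h\|_{L^q},
\end{align*}
by \eqref{eq:gms}. This proves \eqref{eq:pointwise}.

For optimality, let $d=1$, $\lambda=\gamma_p^{-p'}\in(0,1)$ and $R>1/\lambda$. Take
\begin{align*}
F(x)=-\sign(x)\,|x|^{-1-1/p}\,\one_{1<|x|<R},\qquad\Psi(x)=-\lambda x.
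\end{align*}
Then $\|F\delta\|_{L^p}=(1+\lambda)(2\log R)^{1/p}$. The function $H$ is even, and for $1<t<\lambda R$,
\begin{align*}
H(t)=\int_t^Rx^{-1-1/p}dx+\int_{t/\lambda}^Rx^{-1-1/p}dx
=p\,(1+\lambda^{1/p})\,t^{-1/p}-2pR^{-1/p}.
\end{align*}
Hence $\|H\|_{L^p}\ge p(1+\lambda^{1/p})(2\log(\lambda R))^{1/p}-4p$. Letting $R\to\infty$, any admissible constant is at least
\begin{align*}
\frac{p\,(1+\lambda^{1/p})}{1+\lambda}=\gamma_p\cdot\frac{p\,(\gamma_p^{p'-1}+1)}{\gamma_p^{p'}+1}=\gamma_p,
\end{align*}
where the last step is the equation in \eqref{eq:gms}.

\subsection{Proof of Theorem \ref{thm:sliced}}

We first interpolate \eqref{eq:os} with two trivial estimates.

\begin{lem}
\label{lem:radon}
Let $1\le\rho\le\infty$, and define $q\in[1,p]$ by
\begin{align*}
\frac1{q'}=\min\left\{\frac1{p'},\ \frac k{\rho'},\ \frac{k-1}p+\frac1{\rho'}\right\}.
\end{align*}
If $h\ge0$ is supported in the unit ball of $\R^d$, then $\left(\int\|\calP_uh\|_{L^q}^p\,d\sigma_k(u)\right)^{1/p}\le C_d\|h\|_{L^\rho}$.
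\end{lem}

\begin{proof}
Constants in this proof depend only on $d$. Integrating out the last $d-k$ variables increases $\|h\|_{L^\rho}$ by at most a constant factor, so we may assume $d=k$. Put $a=1/\rho'$ and
\begin{align*}
\zeta=\min\Big\{a,\frac1p,\frac1{k+1}\Big\},\quad
\theta_1=(k+1)\zeta,\quad
\theta_2=\min\{a-\zeta,1-\theta_1\},\quad
\theta_0=1-\theta_1-\theta_2.
\end{align*}
The $\theta_i$ are non-negative. Define $m$ and $q_0$ by $1/m=\theta_0+k\zeta$ and $1/q_0=\theta_0+\zeta$. Both are finite, since $\zeta=0$ forces $\theta_0=1$. Also $1/m=1-\zeta-\theta_2\ge1-a$, so $1\le m\le\rho$. Finally,
\begin{align*}
1/q_0'=k\zeta+\theta_2=\min\{a+(k-1)\zeta,\ 1-\zeta\}\ge1/q'.
\end{align*}
To check the inequality, note that $1-\zeta\ge1/p'$. In the three cases defining $\zeta$, the quantity $a+(k-1)\zeta$ equals $ka$, equals $a+(k-1)/p$, or is at least $k\zeta=1-\zeta$. Thus $q\le q_0$.

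Since $h$ and its projections have bounded support, it suffices to prove the lemma with $m$ and $q_0$ in place of $\rho$ and $q$. Normalize so that $\|h\|_{L^m}=1$. The functions $h_0=h^m$ and $h_1=h^{mk/(k+1)}$ have norm $1$ in $L^1$ and $L^{(k+1)/k}$, respectively. We have $h=h_0^{\theta_0}h_1^{\theta_1}\one_B^{\theta_2}$, where $B$ is the unit ball. H\"older's inequality on each hyperplane gives $\calP_uh\le C(\calP_uh_0)^{\theta_0}(\calP_uh_1)^{\theta_1}$. H\"older's inequality on the line then gives
\begin{align*}
\|\calP_uh\|_{L^{q_0}}\le C\,\|\calP_uh_0\|_{L^1}^{\theta_0}\,\|\calP_uh_1\|_{L^{k+1}}^{\theta_1}=C\,\|\calP_uh_1\|_{L^{k+1}}^{\theta_1}.
\end{align*}
Because $p\theta_1\le k+1$, the result follows from Jensen's inequality and \eqref{eq:os}.
\end{proof}

To prove \eqref{eq:sliced}, define $\rho$ by $1/\rho'=(1-\alpha/s)/r'$. Rearranging each of the three inequalities contained in \eqref{eq:alpha}, one of which is an equality, shows that
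\begin{align*}
\alpha=\min\left\{1,\ \frac1p+\frac k{\rho'},\ \frac kp+\frac1{\rho'}\right\}=\frac1p+\frac1{q'},
\end{align*}
with $q$ as in Lemma \ref{lem:radon}. Theorem \ref{thm:pointwise}, the inequality $\delta_u\le\delta$ and the lemma give
\begin{align*}
\SV_{p,\sigma_k}(F,\Psi_\sharp F)\le C_d\,\gamma_p\,\big\||F|\,\delta^\alpha\big\|_{L^\rho}.
\end{align*}
If $s=\infty$, then $\rho=r$ and \eqref{eq:sliced} follows at once. Otherwise, write $|F|\delta^\alpha=(|F|\delta^s)^{\alpha/s}|F|^{1-\alpha/s}$. Since $1/\rho=\alpha/s+(1-\alpha/s)/r$, H\"older's inequality gives \eqref{eq:sliced}.

For optimality, we may take $d=k$; lifting changes the normalization of $F$ only by a fixed factor. We give one example for each term in \eqref{eq:alpha}. In each, $F=|S|^{-1/r}\one_S$ for a set $S$, so that $\|F\|_{L^r}=1$ and $F$ has mass $w=|S|^{1/r'}$. The parameter $\tau\in(0,1/2)$ tends to $0$, and implied constants do not depend on it.

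First let $S$ be the ball of radius $1/2$ about the origin, and let $\Psi(x)=x+\tau e_1$. If $u_1\ge1/2$, then $H$ is supported in $[-1,1]$ and has integral $w\tau u_1$. Hence $\SV_{p,\sigma_k}\gtrsim\tau$, while $\epsilon_s(\Psi)\asymp\tau$. This excludes $\beta>1$.

In the other two examples, $\Psi(x)=x+8\tau e_1$, so that $\epsilon_s(\Psi)=8\tau w^{1/s}$. Call $u$ \emph{good} if $u_1\ge1/2$ and $|\la x,u\ra|\le\tau$ on $S$. For such $u$, the projection $\calP_uF$ is supported in $[-\tau,\tau]$, and $\calP_u\Psi_\sharp F$ is supported in $[3\tau,\infty)$. So $H=w$ on $(\tau,3\tau)$, and $\Delta_{p,u}(F,\Psi)\ge w\tau^{1/p}$.

If $S$ is the ball of radius $\tau$ about the origin, every $u$ with $u_1\ge1/2$ is good. Therefore
\begin{align*}
\SV_{p,\sigma_k}\gtrsim\tau^{1/p+k/r'},\qquad\epsilon_s(\Psi)\asymp\tau^{1+k/(sr')}.
\end{align*}
Finally, write $x=(x_1,\bar x)$ and let $S=\{|x_1|\le\tau/2,\ |\bar x|\le1/2\}$. Every $u=(u_1,\bar u)$ with $u_1>0$ and $|\bar u|\le\tau$ is good, and these directions have $\sigma_k$-measure $\gtrsim\tau^{k-1}$. Therefore
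\begin{align*}
\SV_{p,\sigma_k}\gtrsim\tau^{k/p+1/r'},\qquad\epsilon_s(\Psi)\asymp\tau^{1+1/(sr')}.
\end{align*}
These two examples exclude every $\beta$ larger than the second or the third term in \eqref{eq:alpha}, respectively. The theorem is proved.

\section{Conclusion}
\label{section:conclusion}

The Volterra distances are robust to deformations that are small only on average. For a non-negative function, the Lipschitz constant is exactly a power of a Lebesgue norm of the projection. It is approached by deformations close to the identity, so a large or irregular deformation never costs more per unit of mean displacement than the worst infinitesimal one.

Two questions about constants remain open. For signed functions, the best constant is known for the pointwise displacement (Theorem \ref{thm:pointwise}), but for the mean and maximum displacements we have only the upper and lower bounds of Theorems \ref{thm:main} and \ref{thm:max}. For the sliced distances, Theorem \ref{thm:sliced} gives the optimal exponent, but its proof does not identify the optimal constant.

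\end{document}
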